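# Three Labels Suffice for Self-Directed Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner labels a finite pool of points in an order of its own choosing and pays for each wrong prediction. A class is learnable if one constant bounds the number of mistakes on every pool. We determine how many labels must be examined together to guarantee multiclass learnability. Two are not enough: a natural three-label class forces $\Theta(\log n)$ mistakes on $n$ points, although each of its binary coarsenings needs at most two. Three are always enough: a class with finitely many labels is learnable whenever all its coarsenings to at most three labels are learnable. Consequently, for every family of partitions closed under merging blocks, the mistake bound at every palette size is at most a universal function of the mistake bound at three labels. The proof shows that every failure of the one-versus-rest reduction has a nested certificate of bounded size. This also gives a gap theorem. If the one-versus-rest problems are learnable, then the multiclass mistake bound is either bounded or lies between $\Omega(\log\log n)$ and $O(\log n)$, and both extremes occur.

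**Keywords:** self-directed learning; multiclass reductions; palette saturation; mistake bounds; Ramsey arguments.

## Contents

1. Introduction
2. Minimax tools and certificates
3. Finding small certificates
4. Palette saturation at three labels
5. The price of one more label
6. Discussion
7. Conclusion

## 1 Introduction

Picture an annotation team with one specialist for each category. The specialist for "water" can go through any collection of image regions, guess whether each one is water, and be corrected only a few times, provided that she chooses the order. The specialists for "forest" and "road" are equally good. The team must now assign a full category to every region, and the specialists want to begin in different places. Does their skill guarantee that the team can succeed? If not, how many categories must a specialist handle at once?

Let $X$ be a set and let $\mathcal H\subseteq[q]^X$ be a nonempty class. The learner receives a finite *pool* $P\subseteq X$. In each round it selects an unqueried point of $P$, predicts its label, and observes the value of an unknown target $h\in\mathcal H$ there. The game ends when the pool is exhausted. Write $v(P,\mathcal H)$ for the least worst-case number of mistakes of a deterministic policy, and put

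$$M_n(\mathcal H)=\max_{|P|\le n}v(P,\mathcal H),\qquad M_{sd}(\mathcal H)=\sup_n M_n(\mathcal H).$$

The quantity $M_{sd}$ equals the self-directed dimension of Devulapalli and Hanneke (2024). We call $\mathcal H$ *learnable* if it is finite.

A map $\phi$ on the labels defines the *coarsening* $\phi\mathcal H=\{\phi\circ h:h\in\mathcal H\}$. For $A\subseteq[q]$, let $\phi_A$ fix the labels in $A$ and send all others to one new symbol $*$. Define

$$D_1(\mathcal H)=\max_{|A|=1}M_{sd}(\phi_A\mathcal H),\qquad D_2(\mathcal H)=\max_{1\le|A|\le2}M_{sd}(\phi_A\mathcal H).$$

Thus $D_1$ measures the one-versus-rest problems. The parameter $D_2$ also includes the ternary problems "$a$, $b$, or neither."

**Why the usual reduction fails.** When the environment fixes the order, all $q$ one-versus-rest learners can be consulted on each point, and each multiclass mistake can be charged to one of them. A self-directed learner offers advice only on the point that it wants next. The $q$ learners may want $q$ different points, and each may say only that its point does not have its label.

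### Main results

**Three labels control every finite palette.** Theorem 4.2 proves that every class $\mathcal H\subseteq[q]^X$ with $D_2(\mathcal H)\le D$ satisfies

$$M_{sd}(\mathcal H)\le 2^{2^{O(q^2(D+1)\log q)}}.$$

The bound does not depend on the pool size, and no structure is assumed of the domain or the class.

**Learnability saturates at a universal palette.** Let $\mathfrak P$ be a nonempty family of partitions of $X$ that is *merge-closed*, meaning that every coarsening of a member is a member. Bounded-cut partitions of a graph are an example. So is a sublevel set of any other cost that cannot increase when blocks are merged. Let $\mathcal H_q(\mathfrak P)$ consist of the maps $X\to[q]$ whose nonempty fibers form a partition in $\mathfrak P$, and put $d_q=M_{sd}(\mathcal H_q(\mathfrak P))$. Theorem 4.3 gives

$$d_3\le d_q\le 2^{2^{O(d_3^3\log(d_3+1))}}\qquad\text{for every }q\ge3.$$

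Hence no label after the third affects learnability.

**Three cannot be replaced by two.** Theorem 5.1 considers the rule that picks the largest of three scores after subtracting unknown offsets. Every binary coarsening needs at most two mistakes, but the class needs $\Theta(\log n)$, even with randomization. Its closure under merging has $d_2\le19$ and $d_3=\infty$.

**Failure has a minimum speed.** Suppose that $D_1(\mathcal H)\le D$ and that $\mathcal H$ is not learnable. Corollary 3.5 shows that

$$\left\lfloor\frac{\log_2\log_2 n}{q}\right\rfloor\le M_n(\mathcal H)\le qD\log_2(n+1)\qquad(n\ge2).\tag{1}$$

Theorems 5.1 and 5.2 attain both orders of growth with $q=3$ and $D=2$.

### Relation to prior work

**Palette growth.** Our starting point is the study of bounded-cut graph labelings by Zhou (2026). Her Theorem 3.1 shows that, if all allowed partitions have at most $r\ge2$ blocks, then palettes larger than $r$ cost at most one further mistake. Her Theorem 3.5 shows that the exact value can first stabilize at any prescribed palette. She introduces merge-closed families in her agnostic analysis, and her fourth open problem asks how much one additional label can multiply the value of a bounded-cut game.

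We study this growth for all merge-closed families and find that learnability, unlike the exact value, has a universal threshold. Zhou's pool is the whole vertex set, whereas $M_{sd}$ takes the worst pool. Proposition 5.3 shows that this distinction is necessary in our generality.

**Self-directed learning.** The model is due to Goldman et al. (1993) and Goldman and Sloan (1994). Devulapalli and Hanneke (2024) initiated its multiclass theory and characterized $M_{sd}$ by a labeling game. That characterization does not compare a class with its coarsenings. Ben-David et al. (1995) separated self-directed complexity from VC dimension; see also Ben-David and Eiron (1998). Our certificates abstract recursive lower-bound constructions of that kind. The new step is the converse: when the one-versus-rest problems are learnable, every sufficiently hard class contains a small certificate.

**Multiclass-to-binary reductions.** With finitely many labels, binary problems govern PAC learnability (Ben-David, Cesa-Bianchi, Haussler, and Long, 1995), as well as online and private learnability (Bun et al., 2021). Attias et al. (2024) give related reductions for sample compression. We know of no earlier reduction theorem for self-directed learning.

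**Techniques.** Lemma 2.4 is a version of the standard coloring lemma for trees, which Alon et al. (2019) use to extract thresholds from Littlestone trees. The example in Theorem 5.2 is modeled on the construction of Burling (1965). Its upper bound uses the familiar grouping of tree vertices by subtree size.

Section 2 introduces certificates. Section 3 finds them in hard classes, and Section 4 reduces them to three labels. Section 5 gives the matching examples.

## 2 Minimax tools and certificates

Policies are taken to be defined on all histories, including unrealizable ones. We often simulate a policy after some labels have been revealed. If it requests a known label, we supply that label at no real cost. The value $v(P,F)$ is nondecreasing in the class $F$. It is unchanged by deleting a point on which all members of $F$ agree. Empty pools and empty classes have value zero.

### 2.1 Two elementary bounds

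**Lemma 2.1.** *Let $P$ be a finite pool.*

*(i) For any classes $F_1,\dots,F_m$, we have $v(P,\bigcup_iF_i)\le\sum_i\bigl(v(P,F_i)+1\bigr)-1$.*

*(ii) If $D_1(\mathcal H)\le D$, then $v(P,\mathcal H)\le qD\log_2(|P|+1)$.*

*Proof.* For (i), simulate optimal policies for the classes in turn. Abandon the $i$th policy when it makes $v(P,F_i)+1$ mistakes. A policy whose class contains the target is never abandoned.

For (ii), a shattered pool of size $k$ forces $k$ mistakes, so every one-versus-rest class has VC dimension at most $D$. By Sauer's lemma (Sauer, 1972), each has at most $(|P|+1)^D$ restrictions to $P$. Hence $\mathcal H$ has at most $(|P|+1)^{qD}$ restrictions. Predicting a plurality label among the consistent restrictions at least halves their number on each mistake (Littlestone, 1988). □

### 2.2 Nested certificates

An *instance* is a pair $(P,F)$ consisting of a nonempty finite pool and a nonempty class. Its *value* is $v(P,F)$. It *contains* the instance $(P',F')$ if $P'\subseteq P$ and $F'\subseteq F$.

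Instances $G_i=(P_i,F_i)$ are *separated* if their pools are disjoint and, whenever $i\ne j$ and $x\in P_i$, all members of $F_j$ give $x$ the same label. We say that $x$ *sees* that label in $G_j$. The label may depend on both $x$ and $j$. The *union* of the family is $(\bigcup_iP_i,\bigcup_iF_i)$.

We repeatedly use one observation. Replacing each member of a separated family by an instance that it contains preserves separation, and it preserves the labels seen by the remaining points.

**Definition 2.2.** Let $\phi$ be a map on the labels. Every instance is a *$\phi$-certificate of depth $0$*. A *$\phi$-certificate of depth $k+1$* is the union of a separated family of $\phi$-certificates of depth $k$, called its *blocks*, in which every point sees two labels with different images under $\phi$. When $\phi$ is the identity, we simply say *certificate*.

**Lemma 2.3.** *If $(P,F)$ is a $\phi$-certificate of depth $k$, then $v(P,\phi F)\ge k$.*

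*Proof.* Induct on $k$, the case $k=0$ being trivial. Suppose a policy first queries $x$ and predicts $p$. In some block $(P_j,F_j)$ not containing $x$, the point $x$ sees a label $y$ with $\phi(y)\ne p$. The first prediction is therefore wrong for every target in $\phi F_j$. These targets agree on $P\setminus P_j$, so the policy induces a policy for $(P_j,\phi F_j)$. By induction, one of them causes $k-1$ more mistakes inside $P_j$. □

**Lemma 2.4.** *Color the points of a certificate of depth $k_1+\dots+k_q$ with colors in $[q]$, where the $k_i$ are nonnegative integers. For some $i$, it contains a certificate of depth $k_i$ whose points all have color $i$.*

*Proof.* Induct on the sum. If the sum is zero, keep one point. Otherwise choose $i$ with $k_i\ge1$, and apply the induction hypothesis to every block with $k_i$ lowered by one. If some block yields a certificate of a color $j\ne i$ and depth $k_j$, we are done. Otherwise every block yields one of color $i$ and depth $k_i-1$. Their union is a certificate of depth $k_i$. □

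## 3 Finding small certificates

A large minimax value does not directly give a certificate. The adversary's different continuations may use overlapping pools, and points needed in one continuation may reveal the target in another. To separate the continuations, we first use a one-versus-rest learner to put a linear order on the difficulty.

### 3.1 An ordered search game

Fix a label $c$ and a list $x_1,\dots,x_n$ of distinct points. The *index* $j(h)$ of a labeling $h$ is the least $j$ with $h(x_j)=c$, or $n+1$ if there is none.

In the *search game*, the learner queries points of the list in any order and pays for wrong predictions as before. It may stop once every $x_j$ with $j\le\min\{j(h),n\}$ has been queried. The learner can recognize this event. Let $u(F)$ be the minimax number of mistakes for targets in $F$, with $u(\varnothing)=0$. This value is nondecreasing in $F$. For a set $I$ of indices, write

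$$F[I]=\{h\in F:j(h)\in I\}.$$

**Lemma 3.1.** *Suppose that $v(P,\phi_{\{c\}}F)\le D$ and $v(P,F)>(D+1)U$, where $U\ge1$ is an integer. Then $u(F)\ge U$ for some list of points of $P$.*

*Proof.* Suppose that $u(F)\le U-1$ for every list. We learn the full labeling by simulating an optimal binary policy $\mathcal A$ for $\phi_{\{c\}}F$ in stages.

At the start of a stage, let $z_1,\dots,z_m$ be the remaining queries that $\mathcal A$ would make if all its further predictions were correct. Run an optimal search on the sublist where $\mathcal A$ would predict $*$. This costs at most $U-1$ mistakes. Then go through the other sublist in order, predicting $c$, and stop at the first different label. This costs at most one mistake.

In each sublist we now know every label up to and including the first disagreement with $\mathcal A$, or every label if there is no disagreement. The same is therefore true of $z_1,\dots,z_m$. Feed the coarsened labels of this prefix to $\mathcal A$. Either $\mathcal A$ makes one mistake, or it finishes. When it finishes, every point of $P$ has really been queried.

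There are at most $D+1$ stages, each costing at most $U$. This contradicts the assumption on $v(P,F)$. □

We will induct on the number of labels. Accordingly, suppose that an instance $(P,F)$ and an integer $B\ge0$ satisfy

$$v(P',F')\le B\quad\text{whenever }P'\subseteq P,\ F'\subseteq F,\text{ and no member of }F'\text{ takes the value }c\text{ on }P'.\tag{2}$$

**Lemma 3.2.** *Assume (2). Fix a list $x_1,\dots,x_n$ in $P$ and a nonempty class $C\subseteq F$.*

*(a) For every set $Z$ of listed points, some nonempty $C'\subseteq C$ agrees on $Z$ and has $u(C')\ge u(C)-v(Z,C)$.*

*(b) If all members of $C$ have the same index, then $u(C)\le B$.*

*(c) If intervals $I_1,\dots,I_m$ partition $[1,n+1]$, then*
$$u(C)\le(B+1)\lceil\log_2m\rceil+\max_tu(C[I_t]).$$

*(d) If $C=C[I]$ for an interval $I$, and $C$ agrees on all points preceding $I$, then*
$$u(C)\le v(\{x_j:j\in I,\ j\le n\},C).$$

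*Proof.* For (a), learn the labels of $Z$ and then search optimally within the consistent subclass. For (b), the points before the common index cost at most $B$ by (2). The point at the index, if there is one, has the known label $c$.

For (c), we can test whether $j(h)>i$ with at most $B+1$ mistakes. Simulate an optimal policy for the pool $\{x_1,\dots,x_i\}$ and the members of $C$ with index greater than $i$. If it makes $B+1$ mistakes, then (2) shows that $j(h)\le i$. Otherwise it reveals the whole prefix, which answers the test. Binary search finds the interval $I_t$ containing $j(h)$, and we then search optimally within $C[I_t]$.

For (d), query the points preceding $I$ without error, and then learn the points indexed by $I$. □

### 3.2 Blocking one label

The next lemma is the main construction. It finds a separated family in which the prediction $c$ can be refuted at every point.

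**Lemma 3.3.** *Suppose that $D_1(\mathcal H)\le D$, that $F\subseteq\mathcal H$, and that $(P,F)$ satisfies (2). Put $W=B+qD+1$. Let $N,\lambda\ge1$ be integers, and let $\mathcal G$ be a family of instances, each with fewer than $2^\lambda$ points. Assume that every instance of value at least $N$ contained in $(P,F)$ contains a member of $\mathcal G$. If*

$$v(P,F)>(D+1)(N+3W\lambda),$$

*then $(P,F)$ contains a separated family of at most $2^\lambda$ members of $\mathcal G$ in which every point sees a label other than $c$.*

*Proof.* We choose blocks from right to left along a hard search list. The rightmost block refutes $c$ at every point to its left. Each of its own points then receives a further block that refutes $c$ there.

**A minimal hard class.** Put

$$L=N+B+2qD\lambda,\qquad U=L+(B+1)(\lambda+1)+1.$$

Then $U=N+2qD\lambda+(B+1)(\lambda+2)\le N+3W\lambda$. By Lemma 3.1, some list $x_1,\dots,x_n$ has $u(F)\ge U$. Keep one member of $F$ for each restriction to $P$. Among the subclasses of this finite class, choose an inclusion-minimal $E$ with $u(E)\ge U$.

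Call a listed point $x$ *active* if the members of $E$ do not all agree on it, and put $E_x=\{h\in E:h(x)\ne c\}$. Then

$$u(E_x)\ge U-1\qquad\text{for every active }x.\tag{3}$$

Otherwise the learner could query $x$ and predict $c$. A correct prediction leaves a proper subclass of $E$, whose search value is at most $U-1$. A wrong prediction costs at most $1+u(E_x)\le U-1$ in total. This would contradict $u(E)\ge U$.

**The invariant.** We construct blocks $G_t=(P_t,F_t)\in\mathcal G$ and index intervals $I_t$ for $t=0,1,\dots,|P_0|$. Every point in a block will be active. Each step after step $0$ will *serve* one new point of $P_0$.

The only *candidate* at step $0$ is $E$. At a later step, the candidates are the classes $E_x$ for the unserved points $x\in P_0$. By (3), every candidate has search value at least $U-1$.

Before step $t$, the intervals $I_0,\dots,I_{t-1}$ partition a final segment $[e,n+1]$, listed from right to left. Initially $e=n+2$. We maintain

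$$u(C[I_s])\le L+B\qquad\text{for every candidate }C\text{ and every }s<t.\tag{4}$$

**Choosing the interval.** The earlier intervals and $[1,e-1]$ form a partition into at most $t+1\le2^\lambda$ pieces. By Lemma 3.2(c), each candidate has search value at least

$$U-1-(B+1)\lambda=L+B+1$$

on some piece. By (4), that piece is $[1,e-1]$. We may therefore choose the largest $i\le e-1$ for which some candidate $C$ satisfies $u(C[[i,e-1]])\ge L$. Fix this candidate and put $I_t=[i,e-1]$.

Every candidate $C'$ has search value at most $L-1$ on $[i+1,e-1]$, by maximality of $i$. It has search value at most $B$ on $\{i\}$, by Lemma 3.2(b). Part (c) gives

$$u(C'[I_t])\le B+1+\max\{B,L-1\}=L+B.$$

Every future candidate is a subclass of a present one, so (4) is preserved.

**Choosing the block.** Apply Lemma 3.2(a) to $C[I_t]$ twice. First fix the labels of $x_1,\dots,x_{i-1}$. No member of $C[I_t]$ takes the value $c$ there, so by (2) this loses at most $B$. Next fix the labels of $P_0\cup\dots\cup P_{t-1}$. This set has fewer than $2^{2\lambda}$ points, so by Lemma 2.1(ii) the loss is at most $2qD\lambda$. We obtain $C^*\subseteq C[I_t]$ that agrees on both sets and has $u(C^*)\ge N$.

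Let $P^*$ consist of the points indexed by $I_t$ on which $C^*$ does not agree. Lemma 3.2(d) gives $v(P^*,C^*)\ge N$. Hence $(P^*,C^*)$ contains a member $G_t$ of $\mathcal G$, and its points are active. If $t\ge1$ and the chosen candidate was $E_x$, declare $x$ served. Replace $e$ by $i$ and continue.

**Verification.** The pools lie in disjoint intervals. Let $s<t$. The class $F_t$ agrees on $P_s$ by construction. The class $F_s$ agrees on every point preceding $I_s$, and hence on $P_t$. Thus the $|P_0|+1\le2^\lambda$ blocks are separated.

For $t\ge1$, each point of $P_t$ precedes the index of every member of $F_0$, so it sees a label other than $c$ in $G_0$. A point $x\in P_0$ sees a label other than $c$ in the block that serves it, since the class of that block lies in $E_x$. □

### 3.3 The certificate theorem

**Theorem 3.4.** *Let $\mathcal H\subseteq[q]^X$ satisfy $D_1(\mathcal H)\le D$, and let $K\ge1$ be an integer. If*

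$$M_{sd}(\mathcal H)\ge\bigl(10(D+1)\bigr)^{q^2K},$$

*then there is a certificate $(P,F)$ of depth $K$ with $F\subseteq\mathcal H$ and $|P|<2^{2^{qK}}$.*

*Proof.* Suppose that there is no such certificate. Let $B_r$ be the supremum of the values of instances $(P,F)$ with $F\subseteq\mathcal H$ in which at most $r$ labels occur on $P$. Then $B_1=0$ and $B_q=M_{sd}(\mathcal H)$. Put

$$W_r=B_r+qD+1,\qquad\theta=5(D+1).$$

Let $2\le r\le q$, and assume that $B_{r-1}$ is finite. Take an instance $(P,F)$ with $F\subseteq\mathcal H$ whose set $Y$ of occurring labels has size $r$. For every $c\in Y$, this instance and all instances that it contains satisfy (2) with $B=B_{r-1}$.

Let $c_1,\dots,c_{rK}$ run through $Y$ cyclically. Let $\mathcal G_0$ consist of the one-point instances contained in $(P,F)$. Let $\mathcal G_{i+1}$ consist of the unions of separated families of at most $2^{2^i}$ members of $\mathcal G_i$ in which every point sees a label other than $c_{i+1}$. By induction, each member of $\mathcal G_i$ has fewer than $2^{2^i}$ points.

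Every instance contained in $(P,F)$ with value at least $N_i=W_{r-1}\theta^i$ contains a member of $\mathcal G_i$. This is trivial for $i=0$. The induction step is Lemma 3.3 with $\lambda=2^i$, because

$$(D+1)(N_i+3W_{r-1}2^i)\le4(D+1)N_i<N_{i+1}.$$

We next show, by induction on $k$, that every member of $\mathcal G_{rk}$ is a certificate of depth $k$. Unfold its last $r$ construction steps to write it as a union of members of $\mathcal G_{r(k-1)}$. Any two of these lie in different members of a separated family at the step where they part, so together they are separated. For every $c\in Y$, every point sees a label other than $c$ in one of them. All seen labels belong to $Y$, so every point sees at least two distinct labels.

Our supposition now forces $v(P,F)<N_{rK}\le W_{r-1}\theta^{qK}$. Hence $B_r$ is finite and $W_r\le2\theta^{qK}W_{r-1}$. Since $W_1=qD+1\le\theta^{qK}$,

$$M_{sd}(\mathcal H)<W_q\le(2\theta^{qK})^q\le(2\theta)^{q^2K},$$

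a contradiction. □

**Corollary 3.5.** *If $D_1(\mathcal H)\le D$ and $M_{sd}(\mathcal H)=\infty$, then (1) holds.*

*Proof.* The upper bound is Lemma 2.1(ii). For the lower bound, put $K=\lfloor(\log_2\log_2n)/q\rfloor$. If $K\ge1$, Theorem 3.4 gives a certificate of depth $K$ on at most $n$ points. Apply Lemma 2.3. □

## 4 Palette saturation at three labels

Different points of a certificate may depend on different pairs of labels, so any particular merger may destroy it. We repair this by placing two certificates side by side, so that each point of the first sees one label $a$ in the second, and each point of the second sees one label $b$ in the first. It then suffices to keep $a$ and $b$ distinct from all other labels.

Define $K_0=0$ and $K_t=q(K_{t-1}+1)+1$. An induction gives $K_t\le(2q)^t$.

**Lemma 4.1.** *Let $q\ge2$, and assign a nonnegative integer $k_A$ to each two-element set $A\subseteq[q]$. Put $t=\sum_Ak_A$. Every certificate of depth $K_t$ with labels in $[q]$ contains, for some $A$, a $\phi_A$-certificate of depth $k_A$.*

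*Proof.* Induct on $t$. There is nothing to prove if some $k_A$ is zero. Otherwise the certificate has two distinct blocks $G,G'$, each of depth $q(K_{t-1}+1)$.

Color each point of $G$ by the label that it sees in $G'$, and each point of $G'$ by the label that it sees in $G$. By Lemma 2.4, the blocks contain monochromatic certificates $J$ and $J'$ of depth $K_{t-1}+1$. Thus every point of $J$ sees one label $a$ in $J'$, and every point of $J'$ sees one label $b$ in $J$. Choose a two-element set $A$ containing $a$ and $b$, which may be equal.

Apply the induction hypothesis to every block of $J$ and of $J'$, with $k_A$ lowered by one. If one of them contains a $\phi_{A'}$-certificate of depth $k_{A'}$ for some $A'\ne A$, we are done. Otherwise replace each of them by a $\phi_A$-certificate of depth $k_A-1$ that it contains. All these replacements together form a separated family.

A remaining point of $J$ sees $a$ in every replacement inside $J'$. It also sees two distinct labels in replacements inside $J$, and one of these differs from $a$. Since $a\in A$, no other label has the same image as $a$ under $\phi_A$. The point therefore sees two labels with different images. The same argument applies to $J'$ and $b$. Hence the union is a $\phi_A$-certificate of depth $k_A$. □

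**Theorem 4.2.** *Let $q\ge2$, and let $\mathcal H\subseteq[q]^X$ satisfy $D_2(\mathcal H)\le D$. Then*

$$M_{sd}(\mathcal H)<\bigl(10(D+1)\bigr)^{q^2(2q)^t},\qquad\text{where }t=\binom q2(D+1).$$

*In particular, a class with finitely many labels is learnable whenever all its coarsenings to at most three labels are learnable.*

*Proof.* Suppose that the inequality fails. Since $D_1(\mathcal H)\le D$ and $K_t\le(2q)^t$, Theorem 3.4 gives a certificate of depth $K_t$ whose class lies in $\mathcal H$. Apply Lemma 4.1 with every $k_A=D+1$. We obtain a $\phi_A$-certificate of depth $D+1$ for some two-element set $A$. Lemma 2.3 gives $M_{sd}(\phi_A\mathcal H)\ge D+1$, a contradiction. □

For merge-closed families, the dependence on the palette size disappears.

**Theorem 4.3.** *Let $\mathfrak P$ be a nonempty merge-closed family of partitions of a nonempty set, and let $d_q=M_{sd}(\mathcal H_q(\mathfrak P))$. If $d_3=\infty$, then $d_q=\infty$ for all $q\ge3$. Otherwise*

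$$d_3\le d_q\le2^{2^{O(d_3^3\log(d_3+1))}}\qquad(q\ge3),$$

*with an absolute implied constant.*

*Proof.* The classes are nested, so $d_2\le d_3\le\cdots$. They contain the constant labelings, so $d_2\ge1$. Assume that $d_3$ is finite, and put $r=\max\{3,d_2\}$.

Take any $h\in\mathcal H_q(\mathfrak P)$ and choose one point from each nonempty fiber. By merge-closure, $\mathcal H_2(\mathfrak P)$ shatters these points. Thus $h$ uses at most $d_2\le r$ labels.

It follows that $d_q\le d_r+r$ for every $q$. For $q>r$, simulate an optimal $r$-label policy, renaming the observed labels $1,2,\dots$ in order of first appearance. Translate its prediction back whenever the predicted name has been assigned, and otherwise predict arbitrarily. The renamed history is consistent with a member of $\mathcal H_r(\mathfrak P)$. Every real mistake is either a simulated mistake or the first appearance of a label. This is a simple form of the lifting argument of Zhou (2026, Theorem 3.1).

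Every coarsening of $\mathcal H_r(\mathfrak P)$ to at most three labels is, after renaming, a subclass of $\mathcal H_3(\mathfrak P)$. Hence $D_2(\mathcal H_r(\mathfrak P))\le d_3$. Apply Theorem 4.2 with palette size $r\le\max\{3,d_3\}$ and $D=d_3$. □

## 5 The price of one more label

### 5.1 A logarithmic price

For $x,\tau\in\mathbb R^3$, let $h_\tau(x)$ be the least $i\in[3]$ that maximizes $x_i-\tau_i$. Put $\mathcal T=\{h_\tau:\tau\in\mathbb R^3\}$.

**Theorem 5.1.** *The class $\mathcal T$ has $D_1(\mathcal T)\le2$ and $M_n(\mathcal T)=\Theta(\log n)$. For every $K$, some pool of $3^K$ points forces $K$ mistakes from deterministic learners and $K/3$ expected mistakes from randomized learners. The merge-closed family generated by $\mathcal T$ has $d_2\le19$ and $d_3=\infty$.*

*Proof.* Let $\{a,b,c\}=[3]$. The condition $h_\tau(x)=a$ consists of a lower bound on $x_a-x_b$ and a lower bound on $x_a-x_c$, each strict or weak. Query in increasing order of $x_a-x_b$, predicting $*$ until the first mistake. All remaining points satisfy the first bound. Query them in increasing order of $x_a-x_c$, again predicting $*$ until a mistake. All points left after that have label $a$. Thus $D_1(\mathcal T)\le2$, and Lemma 2.1(ii) gives $M_n(\mathcal T)=O(\log n)$.

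For a word $w\in[3]^K$, put $p(w)=-\sum_{t=1}^K4^{-t}e_{w_t}$, where $e_1,e_2,e_3$ are the standard basis vectors. If $w$ and $w'$ first differ at position $t$, then

$$p(w)-p(w')=4^{-t}(e_{w'_t}-e_{w_t})+\varepsilon,\qquad\|\varepsilon\|_\infty<4^{-t}/3.$$

Therefore $h_{p(w')}(p(w))=w'_t$. The points and labelings indexed by words with a fixed prefix of length $K-k$ form a certificate of depth $k$. Its three blocks are determined by the next digit, and each point sees the two digits other than its own. Lemma 2.3 gives the deterministic lower bound.

For a randomized learner, choose the target word $w'$ uniformly. Fix $t$, and consider the first queried word $w$ that agrees with $w'$ in its first $t-1$ digits. All earlier answers are determined by those digits. Hence $w$ and its predicted label are independent of $w'_t$. With probability at least $1/3$, the digit $w'_t$ differs from both $w_t$ and the prediction. The learner then errs on a word that first differs from $w'$ at position $t$. These mistakes are distinct for distinct $t$, so their expected number is at least $K/3$.

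Finally, the binary class of the generated family is the union of $\psi\mathcal T$ over the eight maps $\psi:[3]\to[2]$. Six of these classes have mistake bound at most two, and two have mistake bound zero. Lemma 2.1(i) gives $d_2\le6\cdot3+2-1=19$. □

### 5.2 A doubly logarithmic price

An *ordered forest* is a rooted forest with a linear order $\prec$ on its vertices, which need not respect ancestry. Let $X$ be the disjoint union of one copy of each finite ordered forest, with the copies ordered consecutively. For $z,t\in X$, define

$$g_{z,t}(x)=\begin{cases}3,&\text{if }x=z\text{ or }x\text{ is an ancestor of }z,\\1,&\text{otherwise, if }x\preceq t,\\2,&\text{otherwise.}\end{cases}$$

Let $\mathcal F$ be the class of these labelings.

**Theorem 5.2.** *The class $\mathcal F$ has $D_1(\mathcal F)\le2$ and $M_n(\mathcal F)=\Theta(\log\log n)$.*

*Proof.* **Binary coarsenings.** For label $3$, query in nonincreasing order of depth and predict $*$ until the first mistake, at a point $x$. A remaining point has label $3$ exactly when it is an ancestor of $x$. For label $1$, query in decreasing order of $\prec$ and predict $*$ until the first mistake. All remaining labels are $1$ or $3$, so the preceding policy finishes with at most one more mistake. Label $2$ is symmetric.

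**Lower bound.** We build ordered forests $T_k$ for which $(T_k,\{g_{z,z}:z\in T_k\})$ is a certificate of depth $k$. Let $T_0$ be one vertex. To form $T_{k+1}$, take copies $A$ and $C$ of $T_k$. For every $x\in A\cup C$, add a copy $B_x$ whose roots become children of $x$. Order the copies as consecutive intervals, with $A$ first and $C$ last.

All vertices of one copy have the same ancestors outside it, so the copies are separated. A point $x\in A$ sees $1$ in $C$ and $3$ in $B_x$. A point $x\in C$ sees $2$ in $A$ and $3$ in $B_x$. Every other point sees $2$ in $A$ and $1$ in $C$. Thus $T_{k+1}$ gives a certificate of depth $k+1$. Since $|T_{k+1}|\le4|T_k|^2$, we have $|T_k|\le4^{2^k}$, and Lemma 2.3 gives the lower bound.

**Upper bound.** To *sweep* a set, query it in increasing order of $\prec$, predicting $1$ until a $2$ appears and predicting $2$ thereafter. A sweep makes at most one mistake apart from those on points labeled $3$.

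Give a pool point $x$ the *level* $\lfloor\log_2s(x)\rfloor$, where $s(x)$ counts the pool points in the subtree rooted at $x$. Levels do not decrease toward the root. Suppose that the unqueried points occupy a range of consecutive levels, and split that range into lower and upper halves. Let $S$ consist of the unqueried lower points that have no unqueried lower point as a proper ancestor. At most one point of $S$ has label $3$, so sweeping $S$ costs at most two mistakes.

If no $3$ appears, then no remaining lower point has label $3$, and we sweep them all. If $x\in S$ has label $3$, then the upper points labeled $3$ are exactly the upper ancestors of $x$. We predict those correctly and sweep the other upper points. In either case, at most three mistakes eliminate one half of the range.

It remains to handle a single level. Two incomparable points of that level cannot have a common ancestor of the same level. The points therefore form chains, with points in different chains incomparable. Sweep until a $3$ appears, at a cost of at most two mistakes. Query the rest of its chain from the top, predicting $3$ until a mistake. No unqueried $3$ remains, and a final sweep finishes. The total is at most $3\lceil\log_2(1+\log_2n)\rceil+4$. □

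### 5.3 A fixed pool has no universal threshold

Theorem 4.3 assumes a ternary mistake bound on every pool. A bound on the full domain alone is insufficient, whatever palette it concerns.

**Proposition 5.3.** *For all $q\ge2$ and $K\ge1$, there is a merge-closed family $\mathfrak P$ on a set $X$ of at most $(q+1)^34^K$ points such that*

$$v(X,\mathcal H_q(\mathfrak P))<2q^{q+1},\qquad v(X,\mathcal H_{q+1}(\mathfrak P))\ge K.$$

*Proof.* The points are tuples $(a,b,c,w)$, where $a,b,c\in[q+1]$ are distinct and $w\in\{0,1\}^{2K}$. For each word $w'$, define $f_{w'}(a,b,c,w)=c$ if $w=w'$. Otherwise give this point label $a$ or $b$, according as the first position where $w$ and $w'$ differ is odd or even. Let $\mathfrak P$ consist of all coarsenings of the fiber partitions of these labelings.

Grouping words by successive pairs of bits gives a certificate of depth $K$ with pool $X$. At every stage, the point $(a,b,c,w)$ sees both $a$ and $b$. This proves the lower bound.

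Every member of $\mathcal H_q(\mathfrak P)$ has the form $\psi\circ f_{w'}$ for one of the $q^{q+1}$ maps $\psi:[q+1]\to[q]$. If $\psi$ is not constant, choose distinct $a,b,c$ with $\psi(a)=\psi(b)\ne\psi(c)$. Query all points $(a,b,c,w)$ and predict $\psi(a)$. The only mistake identifies $w'$. Thus each fixed $\psi$ gives a class of value at most one, and Lemma 2.1(i) completes the proof. □

## 6 Discussion

The two assumptions in Theorem 4.2 have different roles. The one-versus-rest learners supply linear orders, along which a hard instance can be cut into separated pieces. The ternary learners then rule out deep nestings of such pieces. The number three comes from Lemma 4.1: two separated instances can be thinned until each sees a single label in the other, and one further symbol can represent all remaining labels.

### Interpretation and scope

The reduction concerns deterministic realizable learning with a free choice of order. It proves that a good multiclass policy exists, but it does not assemble one efficiently from the ternary policies. For arbitrary classes it gives a sufficient condition for learnability. For merge-closed families it gives an equivalence, uniformly in the palette size. It does not determine the numerical ratios between successive palettes for graph cuts on the full vertex set.

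## 7 Conclusion

Self-directed multiclass learning does not reduce to binary learning, but it does reduce to learning with three labels. For merge-closed families, the third label can turn a constant mistake bound into a logarithmic one, while no later label can destroy learnability. When the binary reduction fails, the failure is visible on pools of doubly exponential size, and this order of size is necessary.

### Open problems

1. **Quantitative saturation.** Can the doubly exponential bound in Theorem 4.3 be replaced by a polynomial in $d_3$?
2. **Randomized learners.** Theorem 5.1 shows that two labels do not suffice for bounded expected mistakes. Do three?
3. **Efficient reduction.** Can a constant multiclass mistake bound be achieved with polynomially many calls to learners for the ternary coarsenings?

## References

Noga Alon, Roi Livni, Maryanthe Malliaris, and Shay Moran. Private PAC learning implies finite Littlestone dimension. In *Proceedings of STOC*, pages 852–860, 2019.

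Idan Attias, Steve Hanneke, and Arvind Ramaswami. Sample compression scheme reductions. arXiv:2410.13012, 2024.

Shai Ben-David, Nicolò Cesa-Bianchi, David Haussler, and Philip M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences*, 50(1):74–86, 1995.

Shai Ben-David and Nadav Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 33(1):87–104, 1998.

Shai Ben-David, Nadav Eiron, and Eyal Kushilevitz. On self-directed learning. In *Proceedings of COLT*, 1995.

Mark Bun, Marco Gaboardi, and Satchit Sivakumar. Multiclass versus binary differentially private PAC learning. arXiv:2107.10870, 2021.

James P. Burling. *On Coloring Problems of Families of Polytopes*. PhD thesis, University of Colorado, 1965.

Pramith Devulapalli and Steve Hanneke. The dimension of self-directed learning. In *Proceedings of ALT*, PMLR 237, pages 544–573, 2024.

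Sally A. Goldman, Ronald L. Rivest, and Robert E. Schapire. Learning binary relations and total orders. *SIAM Journal on Computing*, 22(5):1006–1034, 1993.

Sally A. Goldman and Robert H. Sloan. The power of self-directed learning. *Machine Learning*, 14(3):271–294, 1994.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

Anna Zhou. Self-directed learning of bounded-cut graph labelings. S.-T. Yau High School Science Award (North America), 2026.
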